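\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,theorem,natbib}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\mspe}{\mathrm{MSPE}}
\newcommand{\imspe}{\mathrm{IMSPE}}
\newcommand{\ent}{\mathrm{Ent}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\proofend}{\hfill$\square$}

\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\theorembodyfont{\rm}
\newtheorem{ex}[thm]{Example}

\title{On the prediction error of complex Ornstein-Uhlenbeck processes: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Damped random rotations in the plane, such as the Chandler wobble of the Earth's pole, are often modelled by complex Ornstein-Uhlenbeck (OU) processes. For such a process with an unknown constant mean, Sikolya and Baran found the exact integrated mean square prediction error (IMSPE) of a design on a compact interval by a block matrix calculation. We give a short, self-contained proof of their theorem in which no matrix is inverted. Once the observations are rotated and differenced, the prediction error is determined by the distance of a point from a hyperplane, and their formula is the expansion of one square. We then reduce the formula to single sums over the gaps of the design, correct the accompanying expression for the entropy, and show by an example that the equidistant design can be far from optimal already for three points.

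\medskip
\noindent{\em Key words:} complex Ornstein-Uhlenbeck process, entropy, integrated mean square prediction error, kriging, optimal design.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A planar motion that rotates, is damped and is driven by noise has the complex Ornstein-Uhlenbeck (OU) process as its simplest model \citep{arato}. Examples are the Chandler wobble \citep{aks} and the motion of a charged particle in a magnetic field \citep{balescu}. When only finitely many observations can be taken, one wants to place them so that the rest of the trajectory can be predicted well. The Integrated Mean Square Prediction Error (IMSPE) is a standard measure of this \citep{swmw}.

For the real OU process with an unknown constant mean, \citet{baz} proved that the equidistant design minimizes the IMSPE. Explicit prediction errors in the real case are also given by \citet{dmk} and, for triangular kernels and a known mean, by \citet{ds}. The complex case was treated by \citet{sb}, whose main result, Theorem 3.1, is the exact form of the IMSPE. (All our references to that paper are to its arXiv version.) Their proof is the only one we know of. It takes the inverse of the $2n\times 2n$ covariance matrix and the Fisher information on the mean from \citet{bszs}, inverts a bordered matrix of order $2n+2$, and expands three traces of sums of products of $2\times 2$ blocks.

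Here we prove the same theorem, for all designs and parameter values, without any of these steps. We pass to orthonormal coordinates at the outset, after which Pythagoras' theorem and the Cauchy-Schwarz inequality suffice, and the Fisher information appears as the squared length of a vector. Of the original calculation we keep only two elementary integrals, whose values are part of the statement.

The tools are classical. Removing the rotation of a complex OU process is a standard device. The differences we use are the transformation of \citet{pw}, taken backwards in time and with unequal steps. They correspond to the triangular factorization used for the entropy by \citet{baz} and by \citet{sb}, and their block analogues occur inside the trace calculations of the latter paper. The splitting of the prediction error into a known-mean term and a correction goes back to \citet{goldberger}. That conjugated observations are of no use under circular noise is familiar from signal processing \citep{pc}. We prove what we need of these facts directly.

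Section \ref{sec:model} describes the model. Section \ref{sec:imspe} states the theorem of Sikolya and Baran together with a reduced form of it, and Section \ref{sec:ent} deals with the entropy. A numerical illustration and some closing remarks follow in Sections \ref{sec:num} and \ref{sec:concl}. The proofs are collected in the Appendix, where Section \ref{app:main} contains the whole proof of the main theorem.

\section{The shifted complex Ornstein-Uhlenbeck process}
\label{sec:model}

Write $\ii$ for the imaginary unit, and let $\lambda>0$, $\omega\in{\mathbb R}$ and $\sigma>0$ be known. We consider
\begin{equation*}
Z(t)=m+Y(t),\qquad t\geq 0,
\end{equation*}
where $m\in{\mathbb C}$ is unknown and $Y$ is the stationary solution of
\begin{equation*}
\dd Y(t)=-(\lambda-\ii\omega)Y(t)\,\dd t+\sigma\,\dd{\mathcal W}(t).
\end{equation*}
The real and imaginary parts of ${\mathcal W}$ are independent standard Brownian motions. The process $Y$ is centered and Gaussian, and the representation $Y(t)=\sigma\int_{-\infty}^t\e^{-(\lambda-\ii\omega)(t-u)}\dd{\mathcal W}(u)$ gives
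\begin{equation}
\label{cov}
\E\, Y(s)\overline{Y(t)}=\frac{\sigma^2}{\lambda}\,\e^{-\lambda|s-t|+\ii\omega(s-t)},\qquad \E\, Y(s)Y(t)=0.
\end{equation}
The covariance displayed by \citet{sb} has $-\omega$ in place of $\omega$. This makes no difference, since all results below are even in $\omega$. As in their paper, we normalize to $\sigma^2/(2\lambda)=1$, except in the formula for the entropy.

\section{Exact form of the IMSPE criterion}
\label{sec:imspe}

Let $Z$ be observed at $0=t_1<t_2<\ldots<t_n=1$, where $n\geq 2$, and put
\begin{equation*}
d_i:=t_{i+1}-t_i,\qquad \pi_i:=\e^{-\lambda d_i},\qquad i=1,\ldots,n-1.
\end{equation*}
A predictor $P$ of $Z(x)$ is called linear if its real and imaginary parts are real linear combinations of the $2n$ real and imaginary parts of the observations. It is unbiased if $\E P=m$ for every $m\in{\mathbb C}$. The kriging predictor $\widehat Z(x)$ minimizes $\E|Z(x)-P|^2$ among linear unbiased predictors, and
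\begin{equation*}
\mspe\big(\widehat Z(x)\big):=\E\big|Z(x)-\widehat Z(x)\big|^2,\qquad
\imspe\big(\widehat Z\big):=\int_0^1\mspe\big(\widehat Z(x)\big)\,\dd x.
\end{equation*}

This is the criterion of \citet{sb}, who write the MSPE in the customary form
\begin{equation}
\label{bordered}
\tr\Bigg[{\mathbb I}_2-({\mathbb I}_2,{\mathcal Q})
\begin{bmatrix}{\mathbb O}_2&H\\ H^{\top}&C\end{bmatrix}^{-1}
({\mathbb I}_2,{\mathcal Q})^{\top}\Bigg].
\end{equation}
Here $C$ is the covariance matrix of the $2n$ real observations, ${\mathcal Q}$ holds their covariances with the two components of $Z(x)$, and $H=({\mathbb I}_2,\ldots,{\mathbb I}_2)$. To recall why the two agree, denote the product of the last two factors in \eqref{bordered} by $(M^{\top},L^{\top})^{\top}$. Then $HL={\mathbb I}_2$ and $CL+H^{\top}M={\mathcal Q}^{\top}$. These are the Lagrange conditions for minimizing the convex mean square error $\tr({\mathbb I}_2-2{\mathcal Q}L+L^{\top}CL)$ over unbiased weights $L$. They make the minimum equal to $\tr({\mathbb I}_2-M-{\mathcal Q}L)$, which is \eqref{bordered}. We shall not need this form again.

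\begin{thm}[Sikolya and Baran]
\label{thm:main}
For every design as above,
\begin{equation}
\label{imspe}
\imspe\big(\widehat Z\big)=2\big(1-A_n+G(n)^{-1}B_n\big),
\end{equation}
where
\begin{align}
G(n)={}&1+\sum_{i=1}^{n-1}g(d_i),\qquad
g(d):=\frac{1-2\e^{-\lambda d}\cos(\omega d)+\e^{-2\lambda d}}{1-\e^{-2\lambda d}},\label{gn}\\
A_n={}&\varrho_{n,n}+\sum_{i=1}^{n-1}\frac{\varrho_{i,i}-2\pi_i\varrho_{i+1,i}+\pi_i^2\varrho_{i+1,i+1}}{1-\pi_i^2},\label{an}\\
B_n={}&1-2v_{n,n}+\varrho_{n,n}-2\sum_{i=1}^{n-1}\frac{(v_{i,i}-\pi_iv_{i,i+1})-\pi_i(v_{i+1,i}-\pi_iv_{i+1,i+1})}{1-\pi_i^2}\label{bn}\\
&+2\sum_{i=1}^{n-1}\frac{(\varrho_{n,i}-\pi_i\varrho_{n,i+1})(c_{n,i}-\pi_ic_{n,i+1})}{1-\pi_i^2}\nonumber\\
&+\sum_{i=1}^{n-1}\frac{(\varrho_{i,i}-2\pi_i\varrho_{i+1,i}+\pi_i^2\varrho_{i+1,i+1})(1-2\pi_ic_{i+1,i}+\pi_i^2)}{(1-\pi_i^2)^2}\nonumber\\
&+2\sum_{i=2}^{n-1}\sum_{j=1}^{i-1}\big(\varrho_{i,j}-\pi_i\varrho_{i+1,j}-\pi_j\varrho_{i,j+1}+\pi_i\pi_j\varrho_{i+1,j+1}\big)\nonumber\\*
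&\hspace{3cm}\times\frac{c_{i,j}-\pi_ic_{i+1,j}-\pi_jc_{i,j+1}+\pi_i\pi_jc_{i+1,j+1}}{(1-\pi_i^2)(1-\pi_j^2)},\nonumber
\end{align}
with $c_{i,j}:=\cos(\omega(t_i-t_j))$, \ $\varphi(t):=\omega\sin(\omega t)-\lambda\cos(\omega t)$ and
\begin{align}
\varrho_{i,j}&:=\Big(\frac1\lambda+|t_i-t_j|\Big)\e^{-\lambda|t_i-t_j|}-\frac{\e^{-\lambda(t_i+t_j)}+\e^{-\lambda(2-t_i-t_j)}}{2\lambda},\label{rho}\\
v_{i,j}&:=\frac{2\lambda c_{i,j}+\e^{-\lambda t_i}\varphi(t_j)+\e^{-\lambda(1-t_i)}\varphi(1-t_j)}{\lambda^2+\omega^2}.\label{v}
\end{align}
\end{thm}

The original statement differs only in writing $|t_i-t_j|$, $t_i$ and $1-t_i$ as sums of consecutive gaps. Our proof also leads to a much shorter expression, in which $B_n$ is determined by $G(n)$ and its derivative with respect to $\lambda$.

\begin{thm}
\label{thm:short}
The quantities in Theorem \ref{thm:main} satisfy
\begin{align}
1-A_n&=\sum_{i=1}^{n-1}\Big(d_i\coth(\lambda d_i)-\frac1\lambda\Big),\label{ashort}\\
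B_n&=1+\Big(\frac1\lambda-\frac{4\lambda}{\lambda^2+\omega^2}\Big)\big(G(n)-1\big)+\frac{\partial G(n)}{\partial\lambda},\label{bshort}
\end{align}
where
\begin{equation*}
\frac{\partial G(n)}{\partial\lambda}=\sum_{i=1}^{n-1}d_i\,\frac{\cosh(\lambda d_i)\cos(\omega d_i)-1}{\sinh^2(\lambda d_i)}.
\end{equation*}
\end{thm}

The right-hand side of \eqref{ashort} is the IMSPE of a real OU process with known mean, and as such it is known; see \citet{dmk} or \citet[equation (3.14)]{ds}. We are not aware of an earlier appearance of \eqref{bshort} for $\omega\ne0$.

\begin{ex}
\label{ex:three}
Let $\omega=4\pi$, take the design $\{0,d,1\}$ and let $\lambda\to0$. By \eqref{ashort} we have $1-A_3\to0$. For $d=1/2$ we get $G(3)=1+2\tanh(\lambda/4)$, so \eqref{bshort} gives $B_3\to2$ and the IMSPE tends to $4$. For $d=1/4$ we get
\begin{equation*}
G(3)-1=\coth\frac{\lambda}{8}+\coth\frac{3\lambda}{8}=\frac{32}{3\lambda}+O(\lambda),\qquad
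\frac{\partial G(3)}{\partial\lambda}=-\frac{32}{3\lambda^2}+O(1).
\end{equation*}
Hence $B_3$ stays bounded and the IMSPE tends to $0$. The equidistant three-point design can therefore have arbitrarily low efficiency, and the assertion of \citet[Example 3.2]{sb} that it is optimal for all $\lambda$ and $\omega$ does not hold.
\end{ex}

\section{Information gain for the complex OU process}
\label{sec:ent}

The criterion of \citet{sw} selects the design whose observations have the largest entropy. For general $\sigma$, the $2n$ real observations are Gaussian with covariance matrix $\frac{\sigma^2}{2\lambda}C$, so their entropy is $n\big(1+\ln(\pi\sigma^2/\lambda)\big)+\frac12\ln\det C$. The coordinates used for Theorem \ref{thm:main} give this determinant as well.

\begin{thm}
\label{thm:ent}
The entropy of the observations equals
\begin{equation}
\label{ent}
\ent(Z)=n\Big(1+\ln\frac{\pi\sigma^2}{\lambda}\Big)+\sum_{i=1}^{n-1}\ln\big(1-\pi_i^2\big),
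\end{equation}
and for each $n$ its unique maximizer is the equidistant design.
\end{thm}

The optimality of the equidistant design is stated in \citet[Theorem 4.1]{sb}. The formula given there has $\frac12\ln(1-2\pi_i^2)$ as its summand, because the determinant of the block $(1-\pi_i^2){\mathbb I}_2$ is evaluated as $1-2\pi_i^2$ instead of $(1-\pi_i^2)^2$. Equation \eqref{ent} corrects this.

\section{Numerical illustration}
\label{sec:num}

The effect in Example \ref{ex:three} does not require very weak damping. Table \ref{tab} evaluates the formulae of Theorem \ref{thm:short} for $\lambda=1$ and $\omega=4\pi$. The equidistant design is the best one for the entropy, but its relative efficiency for the IMSPE is below 20\%. It observes the rotation in the same phase each time, so it separates the mean from the noise poorly, and $G(3)$ is small.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
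\hline
$d$&$1-A_3$&$G(3)$&$B_3$&IMSPE\\\hline
$1/2$&0.164&1.490&1.948&2.942\\
$1/3$&0.181&7.996&1.308&0.689\\
$1/4$&0.202&11.832&1.056&0.582\\\hline
\end{tabular}
\caption{The IMSPE of the design $\{0,d,1\}$ and its components for $\lambda=1$, $\omega=4\pi$.}
\label{tab}
\end{table}

\section{Conclusions}
\label{sec:concl}

In orthonormal coordinates each of the three quantities in the formula of \citet{sb} has a simple meaning. The number $G(n)$ is the squared length of the trend vector. The term $A_n$ is the integrated squared length of the projection of the noise onto its observed values. The term $B_n$ is the integrated squared error made when the weights of this projection are applied to the trend. This description proves the formula, and it leads to a version that needs $O(n)$ operations instead of $O(n^2)$. We have not determined the IMSPE-optimal designs for general $\lambda$ and $\omega$, but Theorem \ref{thm:short} may be a convenient starting point for that problem.

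\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

\paragraph{Orthonormal coordinates.}
For complex random variables we use the inner product $\langle U,V\rangle:=\frac12\E\,U\overline V$ and its norm $\|\cdot\|$. Put
\begin{equation*}
f(t):=\e^{-\ii\omega t},\qquad X(t):=f(t)Y(t),\qquad r(s,t):=\e^{-\lambda|s-t|}.
\end{equation*}
Then $fZ=mf+X$, and \eqref{cov} becomes
\begin{equation}
\label{covx}
\big\langle X(s),X(t)\big\rangle=r(s,t),\qquad \big\langle X(s),\overline{X(t)}\big\rangle=0.
\end{equation}
For a function $u$ on the design points define
\begin{equation*}
D_iu:=\frac{u(t_i)-\pi_iu(t_{i+1})}{\sqrt{1-\pi_i^2}}\quad(i<n),\qquad D_nu:=u(t_n).
\end{equation*}
Let $i<n$. The variable $X(t_i)-\pi_iX(t_{i+1})$ has squared norm $1-\pi_i^2$. It is orthogonal to $X(t)$ for all $t\geq t_{i+1}$, since $r(t_i,t)=\pi_ir(t_{i+1},t)$ there. Hence the variables $\varepsilon_i:=D_iX$, $i=1,\ldots,n$, are orthonormal. So are their conjugates, which by \eqref{covx} are orthogonal to every $X(t)$. Set
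\begin{equation*}
h_i:=D_if,\qquad k_i(x):=\big\langle X(x),\varepsilon_i\big\rangle=D_i\,r(x,\cdot)\in{\mathbb R}.
\end{equation*}

\paragraph{The error at a point.}
The variables $D_i(fZ)=mh_i+\varepsilon_i$ arise from the observations by a triangular linear map with non-zero diagonal. Thus the linear predictors $P$ are exactly those of the form
\begin{equation*}
f(x)P=\sum_{i=1}^nw_i(mh_i+\varepsilon_i)+\sum_{i=1}^nz_i\overline{(mh_i+\varepsilon_i)},\qquad w,z\in{\mathbb C}^n.
\end{equation*}
Comparing the coefficients of $m$ and $\overline m$, we see that $P$ is unbiased if and only if $\sum w_ih_i=f(x)$ and $\sum z_i\overline{h_i}=0$. In that case, as $|f(x)|=1$, Pythagoras' theorem gives
\begin{equation*}
\|Z(x)-P\|^2=\Big\|X(x)-\sum w_i\varepsilon_i-\sum z_i\overline{\varepsilon_i}\Big\|^2=1-|k(x)|^2+|w-k(x)|^2+|z|^2,
\end{equation*}
where $|\cdot|$ is the Euclidean norm. To minimize this, take $z=0$ and let $w$ be the point of the hyperplane $\sum w_ih_i=f(x)$ nearest to $k(x)$. Note that $h\neq0$, since $|h_n|=1$. The formula for the distance from a hyperplane, that is, the equality case of the Cauchy-Schwarz inequality, yields
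\begin{equation}
\label{point}
\frac12\,\mspe\big(\widehat Z(x)\big)=1-\sum_{i=1}^nk_i(x)^2+\frac{1}{|h|^2}\,\Big|f(x)-\sum_{i=1}^nk_i(x)h_i\Big|^2.
\end{equation}

\paragraph{Integration.}
The numbers \eqref{rho} and \eqref{v} are the integrals
\begin{equation}
\label{ints}
\varrho_{i,j}=\int_0^1r(x,t_i)\,r(x,t_j)\,\dd x,\qquad
v_{i,j}=\re\int_0^1r(x,t_i)\,f(t_j)\overline{f(x)}\,\dd x.
\end{equation}
Indeed, for $t_j\leq t_i$, splitting the first integral at $t_j$ and $t_i$ gives
\begin{equation*}
\e^{-\lambda(t_i-t_j)}\Big(\frac{1-\e^{-2\lambda t_j}}{2\lambda}+(t_i-t_j)+\frac{1-\e^{-2\lambda(1-t_i)}}{2\lambda}\Big),
\end{equation*}
which is \eqref{rho}. For any $i$ and $j$, splitting the second at $t_i$ gives
\begin{equation*}
\frac{\e^{\ii\omega(t_i-t_j)}-\e^{-\lambda t_i}\e^{-\ii\omega t_j}}{\lambda+\ii\omega}
+\frac{\e^{\ii\omega(t_i-t_j)}-\e^{-\lambda(1-t_i)}\e^{\ii\omega(1-t_j)}}{\lambda-\ii\omega}.
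\end{equation*}
The real part of this is \eqref{v}, because $\re\big(\e^{\pm\ii\omega t}/(\lambda\mp\ii\omega)\big)=-\varphi(t)/(\lambda^2+\omega^2)$.

For an $n\times n$ array $a$, let $[a]_{i,j}$ be the result of applying $D_i$ in the first index and $D_j$ in the second:
\begin{equation}
\label{bracket}
[a]_{i,j}:=\frac{a_{i,j}-\pi_ia_{i+1,j}-\pi_ja_{i,j+1}+\pi_i\pi_ja_{i+1,j+1}}{\sqrt{(1-\pi_i^2)(1-\pi_j^2)}}.
\end{equation}
Here $\pi_n:=0$, so terms with an index $n+1$ are absent. The $D_i$ are linear with real coefficients. Applying them to \eqref{ints} and to $c_{i,j}=\re\big(f(t_i)\overline{f(t_j)}\big)$ therefore gives
\begin{equation*}
[\varrho]_{i,j}=\int_0^1k_ik_j\,\dd x,\qquad
[v]_{i,j}=\re\int_0^1k_ih_j\overline f\,\dd x,\qquad
[c]_{i,j}=\re\big(h_i\overline{h_j}\big).
\end{equation*}
Now expand the square in \eqref{point} and integrate. We obtain \eqref{imspe} with
\begin{equation}
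\label{compact}
G(n)=\sum_{i=1}^n[c]_{i,i},\qquad A_n=\sum_{i=1}^n[\varrho]_{i,i},\qquad
B_n=1-2\sum_{i=1}^n[v]_{i,i}+\sum_{i,j=1}^n[\varrho]_{i,j}[c]_{i,j}.
\end{equation}
By \eqref{bracket} and the symmetry of $\varrho$ and $c$, these are \eqref{gn}--\eqref{bn} term by term. In \eqref{gn} and \eqref{an} the summand $i=n$ is written first. The first line of \eqref{bn} is $1-2\sum_i[v]_{i,i}$ together with the term $i=j=n$ of the double sum. The second line collects the terms with exactly one index equal to $n$, the third line those with $i=j<n$, and the final sum those with $i\neq j$ and $i,j<n$.
\proofend

\subsection{Proof of Theorem \ref{thm:short}}

Let $K:=\big(r(t_i,t_j)\big)_{i,j=1}^n$, and let $D$ be the upper triangular matrix whose rows are the coefficients of $D_1,\ldots,D_n$. Then $[a]=DaD^{\top}$, and the orthonormality of the $\varepsilon_i$ means that $DKD^{\top}={\mathbb I}_n$. Hence
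\begin{equation}
\label{det}
D^{\top}D=K^{-1},\qquad \det K=(\det D)^{-2}=\prod_{i=1}^{n-1}(1-\pi_i^2).
\end{equation}
With $G:=G(n)$, equation \eqref{compact} reads
\begin{equation*}
G=\tr(K^{-1}c),\qquad A_n=\tr(K^{-1}\varrho),\qquad B_n=1-2\tr(K^{-1}v)+\tr(K^{-1}\varrho K^{-1}c).
\end{equation*}
Let a prime denote $\partial/\partial\lambda$, and put $J:=\mathrm{diag}(1,0,\ldots,0,1)$. Since $t_1=0$ and $t_n=1$, the definitions \eqref{rho} and \eqref{v} can be written as
\begin{equation*}
\varrho=\frac{K}{\lambda}-K'-\frac{KJK}{2\lambda},\qquad
(\lambda^2+\omega^2)\,v_{i,j}=2\lambda c_{i,j}+K_{i,1}\varphi(t_j)+K_{i,n}\varphi(1-t_j).
\end{equation*}
We have $\tr(JK)=\tr(Jc)=2$ and $\tr(K^{-1}K')=(\ln\det K)'$. As $c$ does not depend on $\lambda$, also $G'=-\tr(K^{-1}K'K^{-1}c)$. Finally, $K^{-1}$ maps the columns of $K$ to the standard unit vectors. It follows that
\begin{align*}
\tr(K^{-1}\varrho)&=\frac{n-1}{\lambda}-(\ln\det K)',\\
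\tr(K^{-1}\varrho K^{-1}c)&=\frac{G-1}{\lambda}+G',\\
(\lambda^2+\omega^2)\tr(K^{-1}v)&=2\lambda G+2\varphi(0)=2\lambda(G-1).
\end{align*}
The last two identities give \eqref{bshort}. The first gives \eqref{ashort}, because $(\ln\det K)'=\sum_id_i\big(\coth(\lambda d_i)-1\big)$ by \eqref{det} and $\sum_id_i=1$. The expression for $G'$ follows by differentiating $g(d)=\big(\cosh(\lambda d)-\cos(\omega d)\big)/\sinh(\lambda d)$.
\proofend

\subsection{Proof of Theorem \ref{thm:ent}}

Passing from $Y(t_i)$ to $X(t_i)$ rotates each pair of real coordinates, so it does not change the determinant of the covariance matrix. By \eqref{covx}, the real and imaginary parts of $\big(X(t_1),\ldots,X(t_n)\big)$ are uncorrelated, and each has covariance matrix $K$. Thus $\det C=(\det K)^2$, and \eqref{det} gives \eqref{ent}. The function $d\mapsto\ln(1-\e^{-2\lambda d})$ is strictly concave on $(0,\infty)$, since its derivative $2\lambda/(\e^{2\lambda d}-1)$ is strictly decreasing. By Jensen's inequality, \eqref{ent} is maximal under the constraint $\sum_id_i=1$ exactly when all $d_i$ are equal.
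\proofend

\begin{thebibliography}{99}

\bibitem[Arat\'o(1982)]{arato}
Arat\'o, M. (1982) {\em Linear Stochastic Systems with Constant Coefficients. A Statistical Approach.} Springer, Berlin.

\bibitem[Arat\'o {\em et al.}(1962)]{aks}
Arat\'o, M., Kolmogorov, A. N. and Sinai, Ya. G. (1962) Estimation of the parameters of a complex stationary Gaussian Markov process. {\em Dokl. Akad. Nauk SSSR} {\bf 146}, 747--750.

\bibitem[Baldi Antognini and Zagoraiou(2010)]{baz}
Baldi Antognini, A. and Zagoraiou, M. (2010) Exact optimal designs for computer experiments via Kriging metamodelling. {\em J. Stat. Plan. Inference} {\bf 140}, 2607--2617.

\bibitem[Balescu(1997)]{balescu}
Balescu, R. (1997) {\em Statistical Dynamics: Matter out of Equilibrium.} Imperial College Press, London.

\bibitem[Baran {\em et al.}(2018)]{bszs}
Baran, S., Sz\'ak-Kocsis, Cs. and Stehl\'\i k, M. (2018) D-optimal designs for complex Ornstein-Uhlenbeck processes. {\em J. Stat. Plan. Inference} {\bf 197}, 93--106.

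\bibitem[Dasgupta {\em et al.}(2022)]{dmk}
Dasgupta, S., Mukhopadhyay, S. and Keith, J. (2022) Optimal designs for some bivariate cokriging models. {\em J. Stat. Plan. Inference} {\bf 221}; arXiv:2004.13967.

\bibitem[Dette and Solinus(2026)]{ds}
Dette, H. and Solinus, R. (2026) Optimal sampling designs for spatio-temporal prediction. arXiv:2612.18430.

\bibitem[Goldberger(1962)]{goldberger}
Goldberger, A. S. (1962) Best linear unbiased prediction in the generalized linear regression model. {\em J. Amer. Statist. Assoc.} {\bf 57}, 369--375.

\bibitem[Picinbono and Chevalier(1995)]{pc}
Picinbono, B. and Chevalier, P. (1995) Widely linear estimation with complex data. {\em IEEE Trans. Signal Process.} {\bf 43}, 2030--2033.

\bibitem[Prais and Winsten(1954)]{pw}
Prais, S. J. and Winsten, C. B. (1954) Trend estimators and serial correlation. Cowles Commission Discussion Paper No. 383, Chicago.

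\bibitem[Sacks {\em et al.}(1989)]{swmw}
Sacks, J., Welch, W. J., Mitchell, T. J. and Wynn, H. P. (1989) Design and analysis of computer experiments. {\em Statist. Sci.} {\bf 4}, 409--423.

\bibitem[Shewry and Wynn(1987)]{sw}
Shewry, M. C. and Wynn, H. P. (1987) Maximum entropy sampling. {\em J. Appl. Stat.} {\bf 14}, 165--170.

\bibitem[Sikolya and Baran(2018)]{sb}
Sikolya, K. and Baran, S. (2018) On the optimal designs for the prediction of complex Ornstein-Uhlenbeck processes. arXiv:1808.03444.

\end{thebibliography}

\end{document}
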